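# Sharp weight coupling for unfolded sparse coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks built by unfolding the Iterative Shrinkage-Thresholding Algorithm (ISTA) are used to solve many Lasso problems with one dictionary. Ablin et al. (2019) proved that if the outputs converge uniformly to Lasso solutions, and if the parameters also converge, then the limit layer is an ISTA step. We replace this limit statement by a sharp inequality for each layer. It assumes no convergence of the parameters, involves the training loss instead of a uniform error, and covers untied weights. For Gaussian inputs and a class of dictionaries that includes Gaussian ones, its constant is dimension-free, and it holds for the empirical loss on a number of samples linear in the dimension, which is optimal. Conversely, finitely many ISTA layers with fixed coordinate-wise step sizes solve the Lasso exactly on any bounded set of inputs.

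## 1 Introduction

Sparse coding of an input $x\in\mathbb R^n$ in a dictionary $D\in\mathbb R^{n\times m}$ is usually posed as the Lasso (Tibshirani, 1996),
$$z^*(x)\in\arg\min_z F_x(z),\qquad F_x(z)=\tfrac12\|x-Dz\|^2+\lambda\|z\|_1 .$$
ISTA (Daubechies et al., 2004) solves it by alternating gradient steps with the soft-thresholding $\mathrm{ST}(y,u)=\operatorname{sign}(y)\max(|y|-u,0)$. Gregor and LeCun (2010) turned these iterations into the layers of a trainable network, LISTA.

Several works ask what accuracy imposes on the learned weights. Xin et al. (2016) gave a fixed-point argument for hard-thresholding. Chen et al. (2018, Theorem 1) showed, under a boundedness assumption, that uniform recovery of noiseless sparse signals asymptotically ties the two matrices of a LISTA layer. Liu et al. (2023) derived a preconditioned proximal form for learned update rules, assuming an asymptotic fixed-point property.

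For the Lasso itself, the strongest result we know is Theorem 4.4 of Ablin et al. (2019). It concerns the iterations
$$z^{(t+1)}=\mathrm{ST}\big(z^{(t)}-\alpha^{(t)}W^{(t)\top}(Dz^{(t)}-x),\ \lambda\beta^{(t)}\big).\tag{1}$$
Suppose that the parameters converge to $(W^*,\alpha^*,\beta^*)$, and that $z^{(t)}(x)\to z^*(x)$ uniformly on $\mathcal B_\infty=\{x:\|D^\top x\|_\infty=1\}$. The theorem states that $\alpha^*W^*=\beta^*D$. It gives no information at finite depth. Its proof also uses inputs close to single atoms, which a high-dimensional training set need not contain.

This article removes these restrictions. Section 3 shows that coordinate-wise step sizes solve the Lasso exactly at finite depth (Theorem 3.2). Section 4 contains the coupling theorems. Theorem 4.3 holds for every dictionary covered by Ablin et al. and implies their result. Our main result, Theorem 4.8, bounds the distance from a layer to an ISTA step by the empirical training loss, with a constant independent of the dimensions. Section 5 shows in which respects these bounds are optimal.

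## 2 Notation and Framework

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the canonical vectors. The columns $D_j$ always have unit norm, and $L$ is an upper bound on $\|D\|^2$. The submatrix of columns indexed by $E$ is $D_E$, and $P_E^\perp$ projects onto the orthogonal complement of its range. The excess cost is $\Delta_x(z)=F_x(z)-\min F_x$. Positive constants $c,C$ may change from line to line.

**Framework.** The residual, the correlations and the equicorrelation set are
$$r(x)=x-Dz^*(x),\qquad g(x)=D^\top r(x),\qquad E(x)=\{l:|g_l(x)|=\lambda\}.$$
A code $z$ is optimal if and only if $D^\top(x-Dz)\in\lambda\partial\|z\|_1$. These KKT conditions have the following standard consequences.

**Lemma 2.1 (Geometry of the Lasso).**

(i) The residual is the projection of $x$ on $\{r:\|D^\top r\|_\infty\le\lambda\}$. Hence $r$ is odd, $r$ and $x\mapsto x-r(x)$ are 1-Lipschitz, and $x^\top r(x)\ge\|r(x)\|^2$.

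(ii) Fixing $E=E(x)$ and the signs of $g_E(x)$ partitions $\mathbb R^n$ into at most $3^m$ convex cells. On each cell, $r(x)-P_E^\perp x$ is constant.

(iii) If $g(x)\in\lambda\partial\|z^*(x)+w\|_1$, then $z^*(x)+w$ is optimal for $x+Dw$, with the same residual.

(iv) $\Delta_x(z)=\frac12\|D(z-z^*)\|^2+\sum_l(\lambda|z_l|-g_lz_l)$.

*Proof.* The KKT conditions place $Dz^*$ in the normal cone of the polyhedron at $r$, which is (i). They are stable under convex combinations within a cell. There, $x-r$ is in the range of $D_E$ and $D_E^\top r$ is fixed, which gives (ii). Item (iii) is immediate. For (iv), expand the square and use $g^\top z^*=\lambda\|z^*\|_1$. ∎

## 3 Exact step sizes for ISTA

A *step layer* is an ISTA iteration with one step size per coordinate:
$$\psi_\beta(z,x)=\mathrm{ST}\big(z+\operatorname{diag}(\beta)D^\top(x-Dz),\ \lambda\beta\big),\qquad\beta\in[0,\infty)^m .$$
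It fixes every Lasso solution.

On a quadratic, gradient descent terminates when its steps are the inverse eigenvalues, a classical property of Richardson's method (see Young, 1953). Finite methods also exist for $\ell_1$-regularized quadratics, but they adapt to the instance (Lu and Chen, 2015). Here one schedule must serve all inputs, although the kinks of the problem move with $x$. We start with one variable.

**Lemma 3.1 (One variable).** Fix a finite nonempty set $\mathcal K\subset(0,1]$, an integer $J\ge1$, and $\gamma,R>0$. Consider the coercive functions $H=h+\lambda|\cdot|$ on $\mathbb R$ such that:

- $h'$ is continuous and has at most $J$ affine pieces, with slopes in $\mathcal K\cup\{0\}$;
- on pieces of slope $0$, each of $|h'\pm\lambda|$ is either $0$ or at least $\gamma$.

There is one finite sequence of steps $\beta$ such that, for all these $H$, the updates $T_\beta(s)=\mathrm{ST}(s-\beta h'(s),\lambda\beta)$ send every point within distance $R$ of $\arg\min H$ into $\arg\min H$.

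**Theorem 3.2 (Finite termination).** For every $D$, every $\lambda>0$ and every bounded set of inputs, there is a finite sequence of step layers which, started from $0$, returns an exact Lasso solution for each input of the set. The same holds for $\mathcal B_\infty$.

*Sketch of proof (full proofs in Appendix A).* In the lemma, the steps $1/\kappa$, $\kappa\in\mathcal K$, followed by enough unit steps, take the iterate past one more kink, however close that kink is to the minimizer. The theorem follows by induction on the number of coordinates. ∎

## 4 Coupling in unfolded algorithms

**Network architectures.** We allow arbitrary matrices and one threshold per coordinate:
$$\phi_\theta(z,x)=\mathrm{ST}(W_zz+W_xx,\ \lambda\beta),\qquad\theta=(W_z,W_x,\beta),\quad\beta\in[0,\infty)^m .$$
A network computes $z^{(0)}=0$ and $z^{(t+1)}=\phi_{\theta^{(t)}}(z^{(t)},x)$. The *defects* of a layer are
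$$U=W_z+W_xD-\mathrm{Id},\qquad V=W_x-\operatorname{diag}(\beta)D^\top,$$
with rows $U_j$ and $V_j$. Both vanish exactly when $\theta$ has the weights of the step layer $\psi_\beta$. The layers (1) have a scalar $\beta$, $U=0$ and $V=(\alpha W-\beta D)^\top$.

**Lemma 4.1 (Active coordinates).** Let $z^+=\phi_\theta(z,x)$. If $z_j^*>0$ and $z_j^+>0$, then
$$U_jz^*+V_jr=(z^+-z^*)_j-\big(W_z(z-z^*)\big)_j.\tag{2}$$
Consequently, whenever $z_j^*\ge1$,
$$\min\{1,|U_jz^*+V_jr|\}\le|(z^+-z^*)_j|+|(W_z(z-z^*))_j|.\tag{3}$$

*Proof.* We have $W_zz+W_xx=z^*+\operatorname{diag}(\beta)g+Uz^*+Vr+W_z(z-z^*)$. Here $g_j=\lambda$, and thresholding subtracts $\lambda\beta_j$. This gives (2), hence (3) when $z_j^+>0$. Otherwise the right side of (3) is at least $1$. ∎

**Weight coupling for every dictionary.** In this paragraph, as in Ablin et al., $0<\lambda<1$ and $|D_j^\top D_l|<1$ for $j\ne l$. We take $m\ge2$; for layers with $U=0$, the proofs also cover $m=1$.

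Two atoms $j\neq l$ are *neighbors* if $E(x)=\{j,l\}$ for some $x\in\mathbb R^n$. Let $\mathcal N_j$ consist of $j$ and its neighbors. Let $U^\natural$ be $U$ with the entries $U_{jl}$, $l\notin\mathcal N_j$, set to zero. If all correlations $|D_j^\top D_l|$ are below $1/2$, then all pairs are neighbors: take $x=\lambda(D_j\pm D_l)/(1+|D_j^\top D_l|)$, with the sign of $D_j^\top D_l$.

Call $x$ *regular* if $|E(x)|\le2$ and its solution, which is then unique, has support $E(x)$.

**Lemma 4.2 (Test inputs).** For each $j$, the vectors $(z^*_{\mathcal N_j}(x),r(x))$, for regular $x\in\mathcal B_\infty$ with $z_j^*(x)>0$, span $\mathbb R^{\mathcal N_j}\times\mathbb R^n$.

Choose inputs $X_j$ that give a basis, and let $X=\bigcup_jX_j$. This set has at most $m(m+n)$ elements.

**Theorem 4.3 (Non-asymptotic coupling).** Let $p$ be a distribution on $\mathcal B_\infty$ whose support contains $X$, for instance any distribution with full support. Set
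$$\varepsilon_t^2=\mathbb E_{x\sim p}\min\{1,\Delta_x(z^{(t)}(x))\}.$$
There are $C,\bar\varepsilon>0$, depending only on $(D,\lambda,p)$, such that in every network, every layer $t$ with $\varepsilon_t,\varepsilon_{t+1}\le\bar\varepsilon$ satisfies
$$\|U^\natural\|_F+\|V\|_F\le C\big(\varepsilon_{t+1}+\|W_z\|\,\varepsilon_t\big).$$
If $U=U^\natural$, then $\|W_z\|$ can be replaced by $1+\|\beta\|_\infty$.

*Sketch of proof (full proofs in Appendix B).* Near each point of $X$, Markov's inequality provides an input on which both iterates are accurate. Equation (2) at these inputs is an invertible linear system for the defects. ∎

**Corollary 4.4.** Consider a network of the form (1), with arbitrary $\alpha^{(t)},\beta^{(t)}>0$.

(i) If $\varepsilon_t\to0$, then for large $t$,
$$\|\alpha^{(t)}W^{(t)}-\beta^{(t)}D\|_F\le C\big(\varepsilon_{t+1}+(1+\beta^{(t)})\varepsilon_t\big).$$
In particular, $\frac{\alpha^{(t)}}{\beta^{(t)}}W^{(t)}\to D$ if $\liminf\beta^{(t)}>0$.

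(ii) If $W^{(t)}=W$ for all $t$, $\sum_t\alpha^{(t)}=\infty$, and $z^{(t)}(x)\to z^*(x)$ on $X$, then $W$ is a multiple of $D$.

Item (i), with $p$ uniform on $X$, contains the theorem of Ablin et al. Item (ii) extends their obstruction for the shared matrix of ALISTA (Liu et al., 2019) to vanishing or unbounded steps. Theorem 3.2 also gives a converse.

**Corollary 4.5 (Possible limits).** Suppose that all pairs of atoms are neighbors. Then $\theta^*$ is the limit of the layers of a network converging uniformly on $\mathcal B_\infty$ to Lasso solutions if and only if $\theta^*$ is a step layer. Its steps may be arbitrarily large.

*Proof.* Necessity follows from Theorem 4.3. For sufficiency, repeat $\theta^*$ after the network of Theorem 3.2. ∎

**Dimension-free weight coupling theorem.** The constant in Theorem 4.3 depends on the mass of $p$ near $X$, which can be tiny in high dimension. We now use typical inputs. They are standard Gaussian, without normalization, and $\lambda>0$ is arbitrary.

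**Assumption 4.6 (Restricted eigenvalues).** There are $\mu\in(0,1]$ and $\rho\in\big(\frac{L}{L+\lambda^2},1\big]$ such that $\|Dw\|^2\ge\mu\|w\|^2$ for every $w$ with at most $\rho n$ nonzero entries.

For every $\lambda>0$ and every bound on $m/n$, Gaussian dictionaries with normalized columns satisfy this with fixed $(L,\mu,\rho)$ and probability tending to one (Appendix C.4). In the next two statements, $c_0,c,C,n_0$ depend only on $(\lambda,L,\mu,\rho)$.

**Lemma 4.7 (Anti-concentration).** Under Assumption 4.6 and for $n\ge n_0$, there is a set $\mathcal G\subset\mathbb R^n$ with the following properties.

(i) For $x\in\mathcal G$, the solution is unique, and $\|z-z^*(x)\|^2\le C\Delta_x(z)$ whenever $\Delta_x(z)\le n$.

(ii) For every $j$ and every unit vector $(a,v)\in\mathbb R^m\times\mathbb R^n$, the set
$$A_j(a,v)=\{x\in\mathcal G:\ z_j^*(x)\ge1,\ |a^\top z^*(x)+v^\top r(x)|\ge c_0\}$$
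has standard Gaussian measure at least $c_0$.

*Sketch of proof (full proof in Appendix C).* We shift the Gaussian along $D_j$, so that atom $j$ is nearly always active. Suppose that $a^\top z^*+v^\top r$ is small. Integration by parts along a vector field that moves $z^*$ but not $r$ shows that $a$ is small. A second integration by parts shows that $v$ is close to the span of the active atoms. Its coefficients on these atoms are stable under noise, hence nearly deterministic. Every atom other than $j$ is inactive with constant probability, so $v$ is nearly parallel to $D_j$. This contradicts $D_j^\top r=\lambda$. ∎

**Theorem 4.8 (Dimension-free coupling).** Let Assumption 4.6 hold, with $n\ge n_0$. Let $x^1,\dots,x^N$ be independent $\mathcal N(0,\mathrm{Id}_n)$ samples, with $N\ge Cn$. Denote the excess training loss at depth $t$ by
$$\mathcal L_t=\frac1N\sum_{i=1}^N\Delta_{x^i}\big(z^{(t)}(x^i)\big).$$
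With probability at least $1-e^{-cN}$, every layer $t$ of every network satisfies
$$\sum_{j=1}^m\min\big\{1,\ \|U_j\|^2+\|V_j\|^2\big\}\le C\Big(\mathcal L_{t+1}+\big(1+\|W_z\|^2\big)\mathcal L_t\Big).$$

*Sketch of proof (full proof in Appendix C.3).* Each set $A_j(a,v)$ contains a constant fraction of the samples. We apply (3) to these samples and sum over $j$. ∎

The network may depend on the samples in any way, so the theorem applies to the result of any training procedure. For the layers (1) with $\|W_z\|$ bounded, it gives
$$\|\alpha W-\beta D\|_F^2\le C(\mathcal L_t+\mathcal L_{t+1})$$
as soon as the right side is below $1$. If the losses are only $o(m)$, all but $o(m)$ columns are still asymptotically coupled.

## 5 Sharpness

**The rates.** After an exact network from Theorem 3.2, place the layer (1) with $(W,\alpha,\beta)=(D,1+\delta,1)$, where $0<\delta\le1$. Then $\|V_j\|=\delta$ for all $j$. Each coordinate moves by at most $\delta\lambda$. It can be nonzero only if it has the sign of $g_l$ and $\lambda-|g_l|\le\delta\lambda$. By Lemma 2.1(iv), the excess cost is at most $(L/2+1)\lambda^2\delta^2m$ on every input. Both theorems are therefore attained up to constants.

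**The factor $\beta$.** Let $D=\mathrm{Id}$. For $k=1,2,\dots$, use the two layers $(\mathrm{Id},1,1+1/k)$ and $(\mathrm{Id},k^2,k^2+k)$. Both output $\mathrm{ST}(x,\lambda+\lambda/k)$, so the network converges uniformly, with $\varepsilon_t=O(1/k)$. Yet the second layer has $\|\alpha W-\beta D\|=k$, which is the order allowed by Corollary 4.4.

**Two consecutive iterates are needed.** Take any layer (1) with $W_z$ invertible. Precede it by the layer
$$z\mapsto\mathrm{ST}\big(z-W_z^{-1}V(x-Dz),\ \lambda\beta'\big),$$
which also has the form (1). As $\beta'\to0$, their composition tends uniformly to $\psi_\beta$. Placing many ISTA iterations before this pair makes the final error $\varepsilon_T$ arbitrarily small. Accuracy of the final output alone thus does not force the last layer to be coupled.

**Neighbors are needed.** Take the atoms $e_1,e_2,(e_1\pm e_2)/\sqrt2$ in $\mathbb R^2$. If $z_2^*\neq0$, then $|g_1|\le(\sqrt2-1)\lambda$. Solutions are bounded on $\mathcal B_\infty$. So for small $\delta$, the layer with $\beta=1$, $V=0$ and a single nonzero entry $U_{12}=\delta$ fixes them all. It can be repeated forever after an exact network, so $U^\natural$ cannot be replaced by $U$ in Theorem 4.3.

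**The sample size and the dictionary.** Suppose that a unit vector $v$ is orthogonal to all training residuals. After an exact network, the layer with $\beta=1$, $U=0$ and all $V_j=v^\top$ has zero excess training loss, while the left side in Theorem 4.8 equals $m$. Such a $v$ exists when $N<n$, so the sample size has the optimal order.

Without Assumption 4.6, even exponentially many samples can fail. Index the coordinates by $0,\dots,n-1$. Take the atoms $ae_i\pm be_0$ for $i\ge1$, with $b=(n-1)^{-1/2}$ and $a=\sqrt{1-b^2}$, so that $\|D\|^2=2$. Put $y_i=\mathrm{ST}(x_i,\lambda/a)$ for $i\geq1$, and $\omega=ax_0/(b\|y\|_1)$. If $|\omega|\le1$, the coefficients $(y_i\pm\omega|y_i|)/(2a)$ satisfy the KKT conditions, with $e_0^\top r=0$. For large $n$, this happens with probability at least $1-e^{-cn}$, because $\|y\|_1$ concentrates at order $n$. Hence $v=e_0$ works with high probability for $N\le e^{cn/2}$.

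## 6 Conclusion

Weight coupling holds at finite depth and is controlled by the training loss. Under a restricted eigenvalue condition and for Gaussian inputs, its constant does not depend on the dimension, and linearly many samples suffice. Step layers are also sufficient to solve the Lasso exactly.

That construction is very deep and uses coordinate-wise steps. We leave open whether scalar steps can terminate in the same way, and whether Theorem 4.8 extends to inputs normalized to $\mathcal B_\infty$.

## A Proofs of Section 3's results

### A.1 Proof of Lemma 3.1

Let $M=\arg\min H$, $d(s)=\operatorname{dist}(s,M)$ and $\Lambda=\prod_{\kappa\in\mathcal K}\kappa^{-1}$. For $\beta\ge1$, the map $T_\beta$ is $\beta$-Lipschitz and fixes $M$, so $d(T_\beta(s))\le\beta d(s)$. We describe points $s>s_+=\max M$, the other side being symmetric. There all subgradients of $H$ are positive, so $T_\beta(s)\le s$.

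*Unit steps.* Since $T_1$ is nondecreasing, $s'=T_1(s)$ lies in $[s_+,s]$. The proximal optimality condition gives
$$s-s'-(h'(s)-h'(s'))\in\partial H(s'),\qquad\text{so}\qquad s-s'\ge\min\partial H(s').$$
Call a point *clear* if $h'$ has no interval of slope $0$ between this point and $M$. If $s'$ is not clear, then $s-s'\ge\gamma$. If $s'$ is clear, then $s-s'\ge(\min\mathcal K)\,d(s')$. Hence there is $Q$, depending only on $(\mathcal K,\gamma,R)$, such that $Q$ unit steps send any $s$ with $d(s)\le\Lambda R$ to a clear point at distance at most $d(s)/\Lambda$ from $M$.

*Sweeps.* A sweep applies the steps $1/\kappa$, $\kappa\in\mathcal K$, from shortest to longest. Let $0=d_0<\dots<d_I=R$ list $0$, $R$, and the values of $d$ in $(0,R)$ at the breakpoints of $h'$. Then $I\le J$. We claim that a sweep sends a clear point with $d(s)\le d_{i+1}$ to distance at most $\Lambda d_i$.

If $d(s)\le d_i$, this is the Lipschitz bound. Otherwise let $\bar s=s_++d_i<s$. On $[\bar s,s]$, the function $h'$ is affine with some slope $\kappa\in\mathcal K$. For $\beta\le1/\kappa$ and $y\in[\bar s,s]$, we therefore have
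$$T_\beta(\bar s)\le T_\beta(y)\le y,$$
with equality on the left when $\beta=1/\kappa$. So the iterate stays in $(\bar s,s]$ until some step $\beta\le1/\kappa$ sends it into $[T_\beta(\bar s),\bar s]$. On that interval $d\le\beta d_i$. The Lipschitz bound for the remaining steps proves the claim.

A sweep followed by $Q$ unit steps thus sends a clear point with $d\le d_{i+1}$ to a clear point with $d\le d_i$. The schedule is $Q$ unit steps followed by $J$ such rounds. All its iterates satisfy $d\le\Lambda R$. ∎

### A.2 Proof of Theorem 3.2

A step layer with one nonzero step updates a single coordinate. We prove the following by induction on $k$: for each $R$, some finite sequence of such updates solves the Lasso with atoms $D_1,\dots,D_k$, for all inputs and all starting codes of norm at most $R$. The case $k=0$ is empty.

Let $h(s)$ be the optimal cost of the Lasso with the first $k-1$ atoms and input $x-sD_k$. Let $r_{k-1}$ be the residual map of these atoms. The gradient of the optimal cost with respect to the input is the residual, so
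$$h'(s)=-D_k^\top r_{k-1}(x-sD_k).$$
By Lemma 2.1(ii), $h'$ has at most $3^{k-1}$ pieces, with slopes $\|P_E^\perp D_k\|^2\le1$. On a piece of slope $0$, we have $P_E^\perp D_k=0$, so the value of $h'$ depends only on the cell. The function $h+\lambda|\cdot|$ is coercive, and its minimizers are bounded by $R^2/(2\lambda)$. Lemma 3.1 therefore gives one schedule for all $x$, with uniformly bounded iterates.

When the first $k-1$ coordinates are optimal given $z_k=s$, the update of coordinate $k$ with step $\beta$ is $T_\beta$. Before each update of the schedule, and after the last one, insert the sequence given by the induction hypothesis. One radius serves for all these insertions, since the inputs $x-sD_k$ and their solutions are uniformly bounded. The final code is optimal.

Finally, step layers and solutions depend on $x$ only through its projection on the range of $D$, and the projection of $\mathcal B_\infty$ is bounded. ∎

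## B Proofs for arbitrary dictionaries

### B.1 Proof of Lemma 4.2

Let $a$ be supported on $\mathcal N_j$, and suppose that $a^\top z^*+v^\top r=0$ on all the inputs of the lemma. We show that $a=0$ and $v=0$.

We begin with the inputs of Ablin et al., $x=D_j+y$ with $y\perp D_j$ small. They are regular and lie in $\mathcal B_\infty$, with $z^*=(1-\lambda)e_j$ and $r=\lambda D_j+y$. Varying $y$ gives $v=\kappa D_j$ and $\kappa\lambda=-(1-\lambda)a_j$. The relation becomes
$$a^\top z^*=(1-\lambda)a_j.\tag{4}$$

Let $l$ be a neighbor of $j$. After changing the signs of $D_l$ and $a_l$ if needed, there is $r$ with $D_j^\top r=D_l^\top r=\lambda>|D_k^\top r|$ for all other $k$. Put $\omega=D_j^\top D_l$. For small $s>0$, consider $x=Dz+r$ with
$$z=(1-\lambda-\omega s)e_j+se_l\qquad\text{or}\qquad z=se_j+(1-\lambda-\omega s)e_l .$$
By KKT, $x$ is regular with solution $z$. In the first case $D_j^\top x=1$, and all other correlations have modulus below $1$ at $s=0$. Thus $x\in\mathcal B_\infty$ for small $s$. The second case is symmetric.

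In (4), the first family gives $a_l=\omega a_j$, and the second gives $a_l=a_j$ as $s\to0$. Since $\omega\ne1$, we get $a_j=a_l=0$.

It remains to see that $j$ has a neighbor. In the range of $D$, the polytope $\{\|D^\top r\|_\infty\le\lambda\}$ has dimension at least $2$. Its $2m$ inequalities define distinct facets, because each point $\pm\lambda D_k$ saturates only one of them. The facet of $D_j$ contains a ridge. A relative interior point $x$ of this ridge lies on exactly two facets, so $E(x)=\{j,l\}$ for some $l\neq j$. Hence $a=0$, and then $v=0$. ∎

### B.2 Proof of Theorem 4.3

Near a regular input with support $E$ and signs $s$, the solution is $z_E^*=(D_E^\top D_E)^{-1}(D_E^\top x-\lambda s)$, because the strict KKT inequalities persist. We can therefore choose neighborhoods $O_x$ of the points $x\in X$ with two properties.

- On $O_x$, the signed support is constant, the nonzero coefficients have modulus at least $c$, and $|g_l|\le\lambda-c$ off the support.
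- For any choice of $y_x\in O_x$, and any $(a,v)$ with $a$ supported on $\mathcal N_j$,
$$\|(a,v)\|\le C\max_{x\in X_j}|a^\top z^*(y_x)+v^\top r(y_x)|.\tag{5}$$

For $y\in O_x$ and $d=z-z^*(y)$, Lemma 2.1(iv) gives $\Delta_y(z)\ge\frac12\|Dd\|^2+c\|d_{E^c}\|_1$. Since $D_E$ is injective, $\|d\|\le C\sqrt{\Delta_y(z)}$ whenever $\Delta_y(z)\le1$.

Let $\pi=\min_{x\in X}p(O_x)>0$, and take $\bar\varepsilon^2<\pi/3$. By Markov's inequality, each $O_x$ contains a point $y_x$ at which $\Delta_{y_x}(z^{(k)})\le3\varepsilon_k^2/\pi$ for both $k=t$ and $k=t+1$. At this point, $\|z^{(k)}-z^*\|\le C\varepsilon_k$.

For $\bar\varepsilon$ small and $x\in X_j$, it follows that $z_j^{(t+1)}(y_x)>0$, so (2) applies. Moreover $U_jz^*=U_j^\natural z^*$, as $z^*(y_x)$ is supported on $\mathcal N_j$. Inequality (5) gives the first bound.

For the second bound, write $W_z=\mathrm{Id}-\operatorname{diag}(\beta)D^\top D+U-VD$. Then
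$$\|W_z\|\le1+L\|\beta\|_\infty+\|U\|_F+\sqrt L\|V\|_F.$$
If $U=U^\natural$ and $\bar\varepsilon$ is small, the last two terms are absorbed by the left side. ∎

### B.3 Proof of Corollary 4.4

Item (i) is Theorem 4.3 with $U=0$. For (ii), let $d^{(t)}=z^{(t)}-z^*$. From some $t_0$ on, (2) holds for all $j$ and all $x\in X_j$. Summing over $t_0\le t<T$ gives
$$\Big(\sum_tV_j^{(t)}\Big)r(x)=d_j^{(T)}-d_j^{(t_0)}+\sum_t\alpha^{(t)}\big(W^\top Dd^{(t)}\big)_j=o\Big(\sum_t\alpha^{(t)}\Big).$$
The residuals of $X_j$ span $\mathbb R^n$. Hence $W-\big(\sum_t\beta^{(t)}/\sum_t\alpha^{(t)}\big)D\to0$, and $W$ lies on the closed line $\mathbb RD$. ∎

## C Proofs of the dimension-free results

Constants here depend only on $(\lambda,L,\mu,\rho)$, and $n$ is large. Note that $m=\operatorname{tr}DD^\top\le Ln$. Let $\xi\sim\mathcal N(0,\mathrm{Id}_n)$. We use four standard facts.

- **(G1)** For Lipschitz $f:\mathbb R^n\to\mathbb R$ and $Y:\mathbb R^n\to\mathbb R^n$, let $\delta(Y)=\xi^\top Y-\operatorname{div}Y$. Then $\mathbb E\,\partial_Yf=\mathbb E[f\delta(Y)]$, and $\mathbb E\,\delta(Y)^2\le\mathbb E\|Y\|^2+\mathbb E\|\nabla Y\|_F^2$ (Bellec and Zhang, 2021, Section 2.1).
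- **(G2)** If $f$ is 1-Lipschitz, then $\operatorname{Var}f\le1$ and $\|f-\mathbb Ef\|_{L^4}\le C$, by Gaussian concentration.
- **(G3)** If $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $(1-s)\mathrm{Id}$, $s\in[0,1]$, then $\mathbb E(f(\xi)-f(\xi'))^2\ge2s\operatorname{Var}f$ for $f\in L^2$, by Hermite expansion.
- **(G4)** $\mathbb P(\xi+y\in A)\le e^{\|y\|^2/2}\,\mathbb P(\xi\in A)^{1/2}$, by Cauchy–Schwarz.

### C.1 The set $\mathcal G$ and Lemma 4.7(i)

We count nearly active atoms, a device used by Bayati and Montanari (2012). The use of (G1) to control the size of the Lasso support comes from Bellec and Zhang. Put
$$\rho_0=\frac L{L+\lambda^2},\qquad\eta=\frac{\rho-\rho_0}4,\qquad\nu=\min\Big\{\frac\lambda4,\frac{\eta\mu}{2L}\Big\},$$
$$S(x)=\{l:|g_l(x)|\ge\lambda-\nu\},\qquad\mathcal G=\{x:\|x\|\le2\sqrt n,\ |S(x)|\le(\rho-\eta)n\}.$$

*The probability of $\mathcal G$ is $1-O(1/n)$.* Almost everywhere, $\operatorname{div}r=n-\operatorname{rank}D_E$. Also $\xi^\top r\ge\|r\|^2\ge\lambda^2|E|/L$. Let $k=\lceil(\rho_0+\eta)n\rceil\le\rho n$. If $|E|\ge k$, then $\operatorname{rank}D_E\ge k$ by Assumption 4.6, and so
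$$\delta(r)\ge k(1+\lambda^2/L)-n\ge\eta n/\rho_0.$$
By (G1), $\mathbb E\,\delta(r)^2\le2n$. Thus $|E|\le(\rho_0+\eta)n$ with probability $1-O(1/n)$.

Along a line with direction $D_l$, the function $g_l$ is nondecreasing and piecewise affine, with slope $\|P_E^\perp D_l\|^2$. This slope is at least $\mu$ when $l\notin E$ and $|E|+1\le\rho n$. Integrating along these lines,
$$\mathbb P\big(\lambda-2\nu\le|g_l|<\lambda,\ |E|\le(\rho_0+\eta)n\big)\le\frac{4\nu}{\mu\sqrt{2\pi}}\le\frac{2\nu}\mu.$$

Let $\varphi$ equal $0$ below $\lambda-2\nu$, equal $1$ above $\lambda-\nu$, and be affine in between. Then $M=\sum_l\varphi(|g_l|)$ satisfies $|S|\le M$ and $\mathbb EM\le(\rho_0+2\eta)n+O(1)$. It is $\sqrt{mL}/\nu$-Lipschitz, so $\operatorname{Var}M=O(n)$. Since $\rho-\eta=\rho_0+3\eta$, Chebyshev's inequality for $M$ and $\|\xi\|^2$ proves the claim.

*Regularity near $\mathcal G$.* Let $c_1=\nu\sqrt{\eta/(4L)}<1$, and fix $x\in\mathcal G$. If $\|x'-x\|\le c_1\sqrt n$, at most $\eta n/4$ correlations change by more than $\nu$. So for $x',x''$ in this ball,
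$$|E(x')\cup E(x'')|\le(\rho-\eta/2)n.\tag{6}$$
By Assumption 4.6 and Lemma 2.1(i), the solution is unique and $\mu^{-1/2}$-Lipschitz on the ball. Moreover,
$$u_l:=z_l^*+g_l\ \text{ has slopes in }[\mu,1]\text{ along }D_l\text{ within the ball.}\tag{7}$$
Indeed, on a piece with $l\notin E$, this is the slope of $g_l$. On a piece with $l\in E$, the residual is constant and $z_l^*$ has slope $1$.

On $\mathcal G$ we also have $\|z^*\|\le2\sqrt{n/\mu}$. Together with the local bound, this makes $z^*$ $C$-Lipschitz on all of $\mathcal G$. Kirszbraun's theorem, followed by taking the odd part, extends $z^*|_{\mathcal G}$ to an odd $C$-Lipschitz map $\tilde z$ on $\mathbb R^n$. The gradients of $\tilde z$ and $z^*$ agree almost everywhere on $\mathcal G$.

*Quadratic growth.* Let $x\in\mathcal G$, $d=z-z^*$ and $\Delta=\Delta_x(z)$. Lemma 2.1(iv) gives $\Delta\ge\frac12\|Dd\|^2+\nu\|d_{S^c}\|_1$. As in Candès et al. (2006), enlarge $S$ to $S'$ by adding the $\lfloor\eta n\rfloor$ largest remaining entries of $d$, or all of them if there are fewer. Then
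$$\|d_{S'^c}\|\le\frac{\|d_{S^c}\|_1}{\sqrt{\lfloor\eta n\rfloor}}\le\frac{C\Delta}{\sqrt n},\qquad\sqrt\mu\,\|d_{S'}\|\le\|Dd\|+\sqrt L\,\|d_{S'^c}\|.$$
Hence $\|d\|^2\le C\Delta$ when $\Delta\le n$. ∎

### C.2 Proof of Lemma 4.7(ii)

Let $K$ be a large constant, chosen in the last step. Until then, $c,C,q$ do not depend on $K$. The symbol $o(1)$ refers to $n\to\infty$ with $K$ fixed, uniformly in $D,j,a,v$.

Set $x=\xi+KD_j$. By (G4), the points $\xi$, $x$ and $\xi+2KD_j$ all lie in $\mathcal G$ with probability $1-o(1)$. Define the following Lipschitz functions of $\xi$:
$$\hat z=\tilde z(x)-Ke_j,\qquad\hat r=r(x),\qquad f=a^\top\hat z+v^\top\hat r.$$
Let $\sigma=\|f\|_{L^2}$. We first show that $\sigma\ge c$.

*Step 1: moments.* Let $\tau=(|\tilde z_j(\xi)+g_j(\xi)|+\lambda+1)/\mu$. By oddness and (G2), $\|\tau\|_{L^4}\le C$. If $\xi\in\mathcal G$ and $\tau\le K$, then (7) gives $z_j^*(\xi+\tau D_j)\ge1$. By Lemma 2.1(iii),
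$$z^*(\xi+sD_j)-se_j\ \text{ and }\ r(\xi+sD_j)\ \text{ are constant for }s\in[\tau,2K].\tag{8}$$
The quantity $\|\hat z-\tilde z(\xi)\|+\|\hat r-r(\xi)\|$ is always at most $CK$. When $\xi,x\in\mathcal G$, it is at most $C\tau$: use (8) if $\tau\le K$, and the previous bound otherwise. Applying (G2) to the odd maps $\tilde z$ and $r$, we obtain, for all $(a',v')$,
$$\|a'^\top\hat z+v'^\top\hat r\|_{L^4}\le C\|(a',v')\|.\tag{9}$$

*Step 2: each atom is often active and often inactive.* We claim that for some $q>0$,
$$\mathbb P(x\in\mathcal G,\ z_l^*(x)\ge1)\ge q\ \text{ for all }l,\qquad\mathbb P(x\in\mathcal G,\ l\notin E(x))\ge q\ \text{ for }l\ne j.\tag{10}$$
For $l=j$, this follows from Step 1 once $K\ge C$.

Let $l\ne j$. By (9), with probability at least $1/2$ we have $x\in\mathcal G$, $|u_l(x)|\le C$ and $|D_l^\top\xi|\le C$. Write $\xi=y+sD_l$ with $y\perp D_l$. For a set of $y$ of probability at least $1/2$, some $s$ realizes this event. For such $y$, (7) shows that each of the conditions $u_l\ge\lambda+1$ and $|u_l|<\lambda$ holds on an interval of values of $s$ of length $\min\{1,\lambda\}$ inside $[-C,C]$. These conditions imply $z_l^*\ge1$ and $l\notin E$, respectively. Integrating over $y$ and removing the event $x\notin\mathcal G$ gives (10).

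*Step 3: the vector $a$.* Let $\chi(s)=\min\{1,\max\{s,0\}\}$ and
$$Y=\sum_la_l\,\chi(\tilde z_l(x))\,D_l.$$
Then $\|Y\|\le\sqrt L\|a\|$ and $\|\nabla Y\|_F\le C\|a\|$. On $\{x\in\mathcal G\}$, the field $Y$ involves only active atoms. By Lemma 2.1(iii), $\partial_Yf=\sum_la_l^2\chi(z_l^*)$ almost everywhere on this event. Elsewhere, $|\partial_Yf|\le C\|a\|$. So (G1) and (10) give $q\|a\|^2\le(C\sigma+o(1))\|a\|$, that is,
$$\|a\|\le C\sigma+o(1).\tag{11}$$

*Step 4: the vector $v$.* Let $w=\partial_v\tilde z(x)$ and $b=\partial_vr(x)=P_E^\perp v$. Both have norm at most $C$. Since $\partial_vf=a^\top w+\|b\|^2$, applying (G1) with $Y=v$ and using (11) gives
$$\mathbb E\|b\|^2\le C\sigma+o(1).$$
Almost everywhere on $\{x\in\mathcal G\}$, we have $v=Dw+b$, and $w$ is supported on $E(x)$.

Take $\xi'$ as in (G3) with $s=c_1^2/4$, and define $x',w',b'$ from it. With probability $1-o(1)$, both $x$ and $x'$ lie in $\mathcal G$, and $\|x-x'\|\le c_1\sqrt n$. On this event, (6) gives
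$$\mu\|w-w'\|^2\le\|D(w-w')\|^2=\|b-b'\|^2.$$
Applying (G3) to each coordinate, we get $\sum_l\operatorname{Var}w_l\le C\sigma+o(1)$.

For $l\ne j$, the variable $w_l$ vanishes with probability at least $q$, so $q(\mathbb Ew_l)^2\le\operatorname{Var}w_l$. Taking expectations in $v=Dw+b$, with an $o(1)$ error from $x\notin\mathcal G$, yields
$$v=\kappa D_j+v',\qquad\kappa=\mathbb Ew_j,\qquad\|v'\|\le C\sqrt\sigma+o(1).\tag{12}$$

*Step 5: the scalar $\kappa$.* When $x\in\mathcal G$ and $z_j^*(x)\ge1$, we have $f=\kappa\lambda+a^\top\hat z+v'^\top\hat r$. By (9) and (10),
$$\sqrt q\,\lambda|\kappa|\le\sigma+C(\|a\|+\|v'\|).$$
With (11) and (12), this gives $1=\|(a,v)\|\le C(\sigma+\sqrt\sigma)+o(1)$. Hence $\sigma\ge c$. By (9) and the Paley–Zygmund inequality, $\mathbb P(|f|\ge c_2)\ge c_2$, for some $c_2>0$ independent of $K$.

*Step 6: removing the shift.* Fix $K$ large enough for Step 2 and such that $\mathbb P(\tau>K)\le c_2/2$. Write $x_i=\xi+iKD_j$ and $h=a^\top z^*+v^\top r$. For large $n$, with probability at least $c_2/3$,
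$$\xi,x_1,x_2\in\mathcal G,\qquad\tau\le K,\qquad|f|\ge c_2.$$
On this event, (8) gives $z_j^*(x_i)\ge1$ and $h(x_i)=f+iKa_j$ for $i=1,2$. Thus $f=2h(x_1)-h(x_2)$, and one of $x_1,x_2$ belongs to
$$A=\{y\in\mathcal G:\ z_j^*(y)\ge1,\ |h(y)|\ge c_2/3\}.$$
So $\mathbb P(x_i\in A)\ge c_2/6$ for some $i$. By (G4), $\mathbb P(\xi\in A)\ge e^{-4K^2}(c_2/6)^2$. We take this number as $c_0$. ∎

### C.3 Proof of Theorem 4.8

We follow the small-ball method of Koltchinskii and Mendelson (2015). For fixed $j$, each $A_j(a,v)$ is the intersection of a fixed set with a union of two half-spaces in the variables $(z^*,r)\in\mathbb R^{m+n}$. This class has VC dimension at most $C(m+n)\le Cn$.

Over a class of VC dimension $k$, the expected uniform deviation between empirical and true probabilities is at most $C\sqrt{k/N}$ (Vershynin, 2018, Theorem 8.3.23). We combine this with the bounded differences inequality and a union bound over $j$. For $N\ge Cn$, with probability at least $1-e^{-cN}$, every set $A_j(a,v)$ contains at least $c_0N/2$ samples. This event does not involve the network. Assume that it holds.

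If $\mathcal L_t+\mathcal L_{t+1}>c_0n/4$, the conclusion holds because its left side is at most $m\le Ln$. Otherwise, at most $c_0N/4$ samples have excess cost above $n$ at depth $t$ or $t+1$. Let $I$ index the other samples that lie in $\mathcal G$, and put $d^{(k)}=z^{(k)}-z^*$.

For each $j$ with $(U_j,V_j)\neq0$, let $(a,v)$ be this vector after normalization. At least $c_0N/4$ samples of $I$ lie in $A_j(a,v)$. Squaring (3) on these samples gives
$$\frac{c_0^3N}4\min\{1,\|U_j\|^2+\|V_j\|^2\}\le2\sum_{i\in I}\Big(d_j^{(t+1)}(x^i)^2+\big(W_zd^{(t)}(x^i)\big)_j^2\Big).$$
Now sum over $j$. By Lemma 4.7(i), the right sides add up to at most $CN(\mathcal L_{t+1}+\|W_z\|^2\mathcal L_t)$. ∎

### C.4 Gaussian dictionaries satisfy Assumption 4.6

This is a standard net argument. Let $H\in\mathbb R^{n\times m}$ have independent standard Gaussian entries, with $m\le\gamma n$, and let $D$ be $H$ with normalized columns. Put $B=2+\sqrt\gamma$. With probability tending to one, $\|H\|\le B\sqrt n$ and all column norms lie in $[\sqrt n/2,2\sqrt n]$. So $L=4B^2$ is admissible.

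Fix $\rho\in(L/(L+\lambda^2),1)$ and $\delta\in(0,1)$. The unit vectors with at most $\rho n$ nonzero entries have a $\delta$-net of size at most $2^m(3/\delta)^{\rho n}$. For a fixed unit $w$, the chi-square Chernoff bound gives $\mathbb P(\|Hw\|\le s\sqrt n)\le(\sqrt e\,s)^n$. Take $s=(B+1)\delta$. Since $\rho<1$, the union bound over the net tends to zero for a small fixed $\delta$.

Then $\|Hw\|\ge\delta\sqrt n\|w\|$ for all $w$ with at most $\rho n$ nonzero entries, and Assumption 4.6 holds with $\mu=\delta^2/4$. ∎
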